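# Speed Limits for BMO Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the expected reward of a bandit is a function of Bounded Mean Oscillation (BMO), the total reward can grow faster than the number of rounds. We determine how much faster. Let a mean-zero function of BMO norm at most one be hidden by a random translation and observed in noise of differential entropy $h$. The largest possible expected total reward in $T$ rounds is $\frac e4T^2(\log\frac T2+\frac12-h+o(1))$. The largest possible expected reward in round $T$ is $\frac e2T(\log T+\log\log T-h+o(1))$. Both formulas hold in every dimension, and one function attains both.

## 1. Introduction

In a stochastic bandit problem, an agent repeatedly picks an arm and receives a noisy reward. Expected rewards are usually bounded, and the theory concerns the shortfall from the best arm. Wang and Rudin (2020) allowed the expected reward to be an unbounded BMO function. As there is then no best arm, they discarded the top $\delta$-fraction of the arms and measured regret against the rest. We ask about the discarded part. *How fast can an agent climb an unbounded BMO function, and how much can it earn on the way?*

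Their example $-\log|x|$ suggests an answer. A constant number of evaluations halves the distance to the singularity, which adds a constant to the reward, so the total has order $T^2$. By the John–Nirenberg inequality, every BMO function has exponential tails, like the logarithm. One may therefore expect $T^2$ to be the general limit.

We confirm this for finitely many logarithmic singularities and show that it fails in general. An agent that can reach height $H$ may observe values spread over a range of length $H$, while the noise stays fixed. One round can then carry about $\log H$ nats, and each nat raises the reachable height by $e/2$. The exact limits on the last reward and on the total reward turn out to be

$$s_T=\frac e2T\big(\log T+\log\log T-h\big),\qquad v_T=\frac e4T^2\Big(\log\frac T2+\frac12-h\Big),\tag{1}$$

up to $o(T)$ and $o(T^2)$ respectively. A sharp lower bound on $\delta$-regret follows, valid for every BMO function.

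There are two difficulties. First, spreading the observed values gains information but loses reward, and the upper bound must balance the two exactly. We do so with a forecaster whose log-loss cancels the lost reward term by term. Second, a BMO function is concentrated near its mean on every rectangle, so narrowing the position down to a small rectangle does not produce widely spread values. Our agent instead learns blocks of digits of the position from the finest to the coarsest.

## 2. Related Works

Bandits on a continuum are mostly studied under smoothness assumptions (Kleinberg et al., 2008; Bubeck et al., 2011). Wang and Rudin (2020) introduced BMO rewards and proved upper bounds on $\delta$-regret.

Arumugam et al. (2024) give a bandit with unbounded rewards in which an optimal agent never stops exploring. Xu et al. (2026) measure a reward level by the information needed to reach it. These works are the closest in spirit. We know of no earlier determination of the fastest growth of reward over BMO.

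Several of our tools have precedents. Bounding an adaptively selected value by information is due to Russo and Zou (2016). The view of noisy search as channel coding appears in Burnashev and Zigangirov (1974) and Kaspi et al. (2014). Arms whose rewards spell out the identity of a better arm appear in Amin et al. (2011) and Jun and Zhang (2020). Uniform and exponential inputs are the classical high-power choices under peak and mean constraints (see Lapidoth et al., 2009). The constant $e/2$ comes from Korenovskii (2005), and Stolyarov and Zatitskiy (2021) use repetition at fine scales to carry sharp BMO constants to the circle.

## 3. Preliminaries

We identify $[0,1)^d$ with the torus. We write $\mu$ for Lebesgue measure, $\langle f\rangle_R$ for the mean of $f$ on $R$, and $z_\pm=\max(\pm z,0)$. Logarithms are natural, and

$$\gamma:=e/2 .$$

**Definition 1.** The *mean oscillation* of $f$ on $R$ is $\langle|f-\langle f\rangle_R|\rangle_R$. The class $\mathcal B_d$ consists of the mean-zero Borel functions on the torus whose periodic extension has mean oscillation at most $1$ on every axis-parallel rectangle.

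Every translate of such a function is an instance of the problem of Wang and Rudin. We use the John–Nirenberg inequality with its sharp exponent (Korenovskii, 2005). Appendix B recalls the proof.

**Theorem 1.** For $f\in\mathcal B_d$ and $\lambda\ge0$, we have $\mu(|f|>\lambda)\le2e^{1-\lambda/\gamma}$.

## 4. Problem Setting: Climbing a Hidden Function

A point $\theta$ is drawn uniformly from the torus. In round $t$ the agent chooses an arm $A_t$, using its past observations and an independent random seed. It earns $X_t$ and observes $Y_t$, where

$$X_t=f(A_t-\theta),\qquad Y_t=X_t+\xi_t .$$

**Assumption 1.** The $\xi_t$ are i.i.d., independent of $\theta$ and the seed, with mean zero and density $p$. Both $\xi_t$ and $\log p(\xi_t)$ are square integrable. We put $h=-\mathbb E\log p(\xi_t)$.

Gaussian and uniform noise qualify. Implicit constants may depend on $p$.

**Definition 2.** Taking suprema over strategies that know $f$, $p$ and $T$, let

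$$S_T(f)=\sup\mathbb E X_T,\qquad V_T(f)=\sup\mathbb E\sum_{t\le T}X_t .$$

Upper bounds on these quantities also apply to agents that do not know $f$.

**Remark 1.** There is no limit without noise. For $-\log|x|$ on the circle, two exact observations determine $\theta$.

## 5. Bound the Reward via Forecasting

**Theorem 2.** Uniformly in $d$ and $f\in\mathcal B_d$,

$$S_T(f)\le s_T+o(T),\qquad V_T(f)\le v_T+O(T^{7/4}).$$

Fix a strategy. A *forecaster* announces a positive probability density $q_t$ for $Y_t$, based on the seed and the earlier observations. Put

$$\Lambda_t=\sum_{s\le t}\log\frac{p(\xi_s)}{q_s(Y_s)},\qquad K_t=\sum_{s\le t}\big(-\log q_s(Y_s)-h\big).$$

The forecaster can compute $K_t$. Let $\mathbb Q$ be the law under which observations are drawn from the forecasts, arms follow the strategy, and $\theta$ is uniform and independent of everything else.

**Lemma 1.** If $\Phi\ge0$ is a function of $\theta$, the seed and the first $t$ observations, then $\mathbb E[e^{-\Lambda_t}\Phi]\le\mathbb E_{\mathbb Q}\Phi$. This remains true if each observation comes with integer hints determined by $\theta$ and the arm, and $q_s$ is the joint forecast of the hints and $Y_s$.

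Together with Theorem 1, this turns the forecaster's loss into a ceiling on the next observation.

**Lemma 2.** Let $\gamma'=\gamma(1+1/T)$. For every forecaster and every $t\le T$,

$$\mathbb E\big(|Y_t|-\gamma'K_{t-1}\big)_+\le C\sqrt T .$$

All lemmas are proved in Appendix A. We prove Theorem 2 in two parts, with a different forecaster for each. Let $b=T^{3/4}$.

**Part I: the last round.** Take

$$q_t(y)=\frac{\exp\big(-(|y|-\gamma'K_{t-1})_+/b\big)}{2\gamma'K_{t-1}+2b}.$$

For large $T$ we have $\log(2b)\ge h$. Hence $K_t\ge0$ by induction, and $q_t$ is a density. Write $\bar K_t=\mathbb EK_t$. Lemma 2 and Jensen's inequality give

$$\bar K_t-\bar K_{t-1}\le\log(2\gamma'\bar K_{t-1}+2b)-h+CT^{-1/4}.\tag{2}$$

By induction, $\bar K_t\le t(\log T+2\log\log T)$ for $t\le T$. Substituting this in (2) and using $2\gamma=e$, each increment is at most $1+\log(t+b)+\log\log T-h+o(1)$. Also $\sum_{t\le T}\log(t+b)=T\log T-T+o(T)$. Thus, for all $t\le T$,

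$$\mathbb E|X_t|\le\mathbb E|Y_t|\le\gamma'\bar K_T+C\sqrt T\le s_T+o(T).$$

In particular, all rewards are integrable.

**Part II: the total.** Let $m_t=\gamma'(T-t)$ and $W_t=Y_t-\gamma'K_{t-1}$. For $t<T$ take

$$q_t(\gamma'K_{t-1}+w)=\frac{\exp(-w_-/m_t-w_+/b)}{m_t+b}.$$

Then

$$m_t(K_t-K_{t-1})=m_t\big(\log(m_t+b)-h\big)+(W_t)_-+\frac{m_t}{b}(W_t)_+ .$$

Summation by parts gives $\sum_{t\le T}Y_t=\sum_{t<T}m_t(K_t-K_{t-1})+\sum_{t\le T}W_t$. The terms $(W_t)_-$ cancel for $t<T$, leaving

$$\sum_{t\le T}Y_t\le\sum_{t<T}m_t\big(\log(m_t+b)-h\big)+\Big(1+\frac{\gamma'T}b\Big)\sum_{t\le T}(W_t)_+ .$$

By Lemma 2, the last term has mean $O(T^{7/4})$. Since $m\log(m+b)\le m\log m+b$, the first sum is at most $O(T^{7/4})$ plus

$$\int_0^T\gamma u\,\big(\log(\gamma u)-h\big)\,du=v_T.\tag{3}$$

This proves Theorem 2. ∎

### 5.1 Finitely Many Singularities

The familiar examples fall short of these limits by a factor $\log T$. Let $|\cdot|$ be the sup-distance to $0$ on the torus.

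**Theorem 3.** Let $f(x)=g(x)+\sum_{j=1}^k\omega_j\log(1/|x-z_j|)$, with $g$ bounded, $k\ge1$, $\omega_j>0$ and distinct $z_j$. Then $S_T(f)=O(T)$ and $V_T(f)=O(T^2)$, with constants depending on $f$. If the noise is bounded, both orders are attained.

The proof is in Appendix A.7.

## 6. Attain the Limit via Coding

We construct a function of one variable out of pieces that can be placed side by side without increasing the norm.

An *end interval* of an interval is a subinterval sharing an endpoint with it. A function $g$ on an interval is a ***tile*** if its mean oscillation is at most $1$ on every subinterval and $\langle|g|\rangle_J\le\frac12$ on every end interval $J$. Translated and rescaled tiles are tiles, as are the constants $0$ and $\frac12$.

**Lemma 3.** Suppose that the line is partitioned, up to a null set, into countably many intervals, and that $g$ is a tile on each. Then $g$ has mean oscillation at most $1$ on every interval.

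Fix a base $M\ge4$. A *cell of depth $k$* is an interval $[jM^{-k},(j+1)M^{-k})$. A digit is ***good*** if it is neither $0$ nor $M-1$. Let $N(x)$ be the number of leading good digits of $x\in[0,1)$. For real $c$, put

$$\rho=1-\frac2M,\qquad\alpha=\frac e{M+2},\qquad G_c=\operatorname{sign}(c)\min\big\{|c|,\ \alpha(N-M)_+\big\}.$$

**Lemma 4.** Every $G_c$ is a tile.

If the first $L$ digits of $x$ are good and $|c|\le\alpha(L-M)$, then $G_c(x)=c$. An agent that can make many digits good can therefore read a large number $c$ from the tile. The next lemma says that $r$ nats suffice to raise the readable height by about $\gamma r$.

**Lemma 5.** Let $4\log M\le r\le M$ and $\ell=\lfloor(r-3\log M)/\log(1/\rho)\rfloor$. There are $\lceil e^r\rceil$ shifts $u_k\in\{0,\dots,M^\ell-1\}$ such that, for each integer $\beta$, some $(\beta+u_k)\bmod M^\ell$ has all $\ell$ digits good. Moreover, $\gamma r-O(\log M)\le\alpha\ell\le\gamma r$.

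The index of the required shift is sent by a channel code. We use a form of Feinstein's (1954) lemma.

**Lemma 6.** Let $\varepsilon>0$ and let $\Delta\subset\mathbb R^n$ be a bounded Borel set with $r:=\log\operatorname{vol}\Delta-n(h+2\varepsilon)>0$. There is a code with $\lceil e^r\rceil$ words in $\Delta$ such that each word $c$ is decoded from $c+(\xi_1,\dots,\xi_n)$ with error probability at most $C/(n\varepsilon^2)+e^{-n\varepsilon}$.

### 6.1 The Codes

Fix a large $T$ and set

$$M=T,\qquad B=\lceil\log^2T\rceil,\qquad n=\Big\lfloor\frac{T-1}{B+1}\Big\rfloor,\qquad\varepsilon=\frac1{\log T}.$$

There are stages $0,\dots,B$ of $n$ rounds each, followed by at least one more round. Note that $n\log T=o(T)$ and $Bn=T-O(n)$.

A *test* uses $B$ observations to decide whether their common mean is $0$ or $\frac12$. Taking the median of the means of constant-size groups gives error probability $e^{-\Omega(B)}$.

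Stage $i\ge1$ has a code of length $n$ with $\lceil e^{r_i}\rceil$ words. Let $\ell_i$ and $u_{i,k}$ be given by Lemma 5 for $r_i$. Define $L_0=0$ and

$$L_i=\ell_1+\dots+\ell_i,\qquad H_i=\alpha(L_i-M).$$

The first code sends $\lfloor n/B\rfloor$ bits. Each bit is written as $B$ copies of $0$ or $\frac12$ and decoded by a test, and unused coordinates are $0$. Thus $r_1$ and $H_1$ have order $T/\log^4T$.

For $i\ge2$ we apply Lemma 6 to a set $\Delta_i$, following one of two schedules.

- **Schedule S**, for the last round: $\Delta_i=[-H_{i-1},H_{i-1}]^n$.
- **Schedule V**, for the total: let $B_0=\lceil B/\sqrt{\log T}\rceil$ and $m_i=\gamma n(B+1-i)$. For $i\le B_0$, take $\Delta_i=[H_{i-1}-H_1,H_{i-1}]^n$. For $i>B_0$, take $\Delta_i=(H_{i-1},\dots,H_{i-1})-m_iZ$, where
$$Z=\Big\{z\in[0,(\log T)^{1/4}]^n:\ \sum_jz_j\le n\Big\}.$$

**Lemma 7.** $\log\operatorname{vol}Z=(1+o(1))n$.

Under Schedule V we therefore have, uniformly in $i$,

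$$\frac{r_i}n=\log m_i+1-h+\begin{cases}O(\log\log T),&2\le i\le B_0,\\ o(1),&i>B_0.\end{cases}\tag{4}$$

Under either schedule,

$$(1-o(1))\,n\log T\le r_i\le3n\log T\quad(i\ge2),\qquad H_i=\gamma\sum_{k\le i}r_k+O(\log^3T).\tag{5}$$

For Schedule V the bounds on $r_i$ follow from (4). For Schedule S they follow by induction, together with $H_1\le H_i\le T^2$. In particular Lemma 5 applies, and it gives the formula for $H_i$.

Finally, $\Delta_i\subset[-H_{i-1},H_{i-1}]^n$ in all cases. For the later stages of Schedule V this holds because $H_{B_0}\ge(\gamma-o(1))T\sqrt{\log T}\ge m_i(\log T)^{1/4}$.

### 6.2 The Reward Function

Let $P_i=10+L_B-L_i$. ***Block*** $i$ of $x$ consists of its base-$T$ digits in positions $P_i+1,\dots,P_{i-1}$, so block $1$ is the finest. Read block $i$ as an integer. Let $k_i(x)$ be the least $k$ such that adding $u_{i,k}$ modulo $T^{\ell_i}$ makes all its digits good. Let $c_i(x)\in\mathbb R^n$ be word number $k_i(x)$ of code $i$.

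With $\{\cdot\}$ denoting fractional part, define for $1\le j\le n$

$$g_{1,j}(x)=c_1(x)_j,\qquad g_{i,j}(x)=G_{c_i(x)_j}\big(\{T^{P_{i-1}}x\}\big)\quad(2\le i\le B),\qquad g_{\rm end}(x)=G_{H_B}\big(\{T^{10}x\}\big).$$

The word $c_i(x)$ is constant on each cell of depth $P_{i-1}$, so $g_{i,j}$ is a tile on each such cell. Likewise, $g_{\rm end}$ is a tile on each cell of depth $10$. The first $L_{i-1}$ digits of $\{T^{P_{i-1}}x\}$ are blocks $i-1,\dots,1$ of $x$. Hence

$$g_{i,j}(x)=c_i(x)_j\ \text{ if blocks }1,\dots,i-1\text{ are good},\qquad g_{\rm end}(x)=H_B\ \text{ if all blocks are good}.\tag{6}$$

We now combine all horizons into one function. Choose $T_0\ge17$ large enough for the construction above. Inside $[\frac{11}{16},\frac34)$, lay out consecutive intervals of lengths $T^{-2}$ for $T\ge T_0$. The two schedules for horizon $T$ use at most $2T$ functions. Give each its own ***window***, a base-$T$ cell of depth $5$ in the interval for $T$.

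Let $F$ equal $\frac12$ on $[0,\frac12)$, the assigned function on each window, and $0$ elsewhere. Its mean $\bar F$ lies in $[-\frac12,\frac12]$. By Lemma 3,

$$f_*(x)=F(x_1)-\bar F$$

belongs to $\mathcal B_d$ for every $d$. The agent can ignore the other coordinates and add $\bar F$ to its observations. We therefore work with $F$ on the circle, which changes each reward by at most $\frac12$.

### 6.3 Algorithm Description

Let $w_{i,j}$ and $w_{\rm end}$ be the left endpoints of the windows for the chosen horizon and schedule.

> **Algorithm 1 (Fine-to-Coarse Climbing)**
>
> 1. *Stage 0.* Test the arms $0,\frac18,\dots,\frac78$. Let $A$ be the first arm of the cyclic run of four outcomes $\frac12$ (take $A=0$ if there is no unique such run).
> 2. Bisect $(A-\frac18,A]$ by testing its midpoint, keeping the left half on outcome $\frac12$. Stop when its length is below $T^{-10}$, and call its right endpoint $\hat\theta$. Play $\hat\theta$ for the rest of the stage, and set $\sigma=0$.
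> 3. *Stages $i=1,\dots,B$.* Play $\hat\theta+\sigma+w_{i,j}$ for $j=1,\dots,n$. Decode an index $k$ using code $i$, and add $u_{i,k}T^{-P_{i-1}}$ to $\sigma$.
> 4. Play $\hat\theta+\sigma+w_{\rm end}$ in all remaining rounds.

### 6.4 Reward Analysis

**The good event.** Among the first eight arms, four consecutive ones have value $\frac12$. At most one other can fall in a window, and both its neighbors have value $0$. Correct tests at the other seven arms thus give $\theta\in(A-\frac18,A]$. Each midpoint is within $\frac1{16}$ of $\theta$, so its value, $0$ or $\frac12$, identifies the correct half. This takes $O(\log^3T)\le n$ rounds and yields $0\le\hat\theta-\theta<T^{-10}$.

At all times, $0\le\sigma\le\sum_i(T^{-P_i}-T^{-P_{i-1}})<T^{-10}$. Hence $\zeta=\hat\theta-\theta+\sigma$ lies in $[0,T^{-5})$. Each point $w_{i,j}+\zeta$ is then in its intended window and has the same blocks as $\zeta$.

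Suppose that blocks $1,\dots,i-1$ of $\zeta$ are good when stage $i$ begins. By (6), the rewards in that stage form the word $c_i(\zeta)$, which is independent of the stage's noise. Correct decoding makes block $i$ good and leaves the finer blocks unchanged. A carry can affect only coarser digits, and the coarser blocks have not yet been read.

Let $\mathcal E$ be the event that stage $0$ locates $\theta$ as above and all decodings are correct. Lemma 6 and a union bound give $\mathbb P(\mathcal E^c)=O(T^{-1}\log^6T)$.

**Stage 0 and failures.** All possible arms lie in a deterministic finite set $\mathcal A$, and $\log|\mathcal A|=O(T\log T)$ by (5). Let $X^*=\max_{a\in\mathcal A}|f_*(a-\theta)|$. Theorem 1 and a union bound give $\mathbb E\big(X^*-\gamma\log(2e|\mathcal A|)\big)_+\le\gamma$. So for any event $E$,

$$\mathbb E[X^*\mathbf 1_E]\le O(T\log T)\,\mathbb P(E)+\gamma.\tag{7}$$

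In absolute value, stage $0$ therefore contributes $O(nT\log T)=o(T^2)$ to the expected total, and $\mathcal E^c$ contributes $O(\log^7T)$ per round. It remains to bound the later rewards on $\mathcal E$.

**Schedule S.** The last reward is $H_B$. For $i\ge3$, (5) gives $H_{i-1}\ge(\gamma-o(1))(i-2)n\log T$. Since $r_i=n(\log(2H_{i-1})-h-2\varepsilon)$ and $2\gamma=e$,

$$r_i\ge n\big(\log((i-2)n)+1+\log\log T-h-o(1)\big).$$

Also,

$$\sum_{i=3}^Bn\log((i-2)n)\ge\int_0^{(B-2)n}\log u\,du=T\log T-T+o(T).$$

Summing over $i$ and using (5) gives $H_B\ge s_T-o(T)$.

**Schedule V.** All rewards after stage $0$ are nonnegative. Stage $i\ge2$ earns at least $n(H_{i-1}-m_i)$, where for $i\le B_0$ we use $H_1\le\gamma n\le m_i$. By (5),

$$\sum_{i=2}^BnH_{i-1}=\gamma n\sum_{k=1}^B(B-k)r_k+O(T\log^3T)\ge\sum_{k=2}^Bm_kr_k-O(nT\log T).$$

By (4), the total is therefore at least

$$\sum_{i=2}^Bm_i(r_i-n)-o(T^2)\ \ge\ \sum_{i=2}^Bnm_i(\log m_i-h)-O(B_0nT\log\log T)-o(T^2).$$

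Here $B_0n=O(T/\sqrt{\log T})$, so both errors are $o(T^2)$. The last sum is a Riemann sum for (3) with mesh $n$, and it equals $v_T+O(nT\log T)$. Together with Theorem 2, this proves the following.

**Theorem 4.** For every noise law satisfying Assumption 1 and every $d$, there is a function $f_*\in\mathcal B_d$, independent of $T$, such that

$$S_T(f_*)=s_T+o(T),\qquad V_T(f_*)=v_T+o(T^2).$$

The same formulas hold for the suprema of $S_T$ and $V_T$ over $\mathcal B_d$.

**Remark 2.** No strategy attains the last-round limit in all rounds at once. Indeed,

$$\sum_{t\le T}S_t(f_*)-V_T(f_*)\sim\frac e4T^2\log\log T .$$

**Remark 3.** Wang and Rudin assume only that the noise is centered and bounded by a constant $D$. Against the worst such noise, Theorem 4 holds with $h=\log(2D)$. Uniform noise gives the upper bound. For the lower bound, some translate of the lattice $(2De^{\varepsilon}\mathbb Z)^n$ has at least $e^r$ points in $\Delta$, by averaging. These points form an error-free code that replaces Lemma 6, and Azuma's inequality handles the tests.

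### 6.5 A Consequence for $\delta$-Regret

Following Wang and Rudin, let $f^\delta$ be the infimum of the levels $z$ with $\mu(f>z)=\delta$, assuming that such a level exists. The $\delta$-regret is $R_T^\delta=\sum_{t\le T}(f^\delta-\mathbb E_tX_t)_+$, where $\mathbb E_t$ conditions on $\theta$ and the past.

**Corollary 1.** Write $\lambda=f^\delta$. For every $f\in\mathcal B_d$, every strategy and every $T\ge\lambda$,

$$\mathbb ER_T^\delta\ge(1-o(1))\,\frac{\lambda^2}{e\log\lambda}\qquad(\lambda\to\infty).$$

This bound is attained for $f=f_*$ and $T=\lceil\lambda\rceil$.

*Proof.* Let $\tau=\lfloor\lambda/(\gamma\log\lambda)\rfloor$. Then $\mathbb ER_T^\delta\ge\tau\lambda-V_\tau(f)$, and Theorem 2 gives the bound.

For $f_*$, run Schedule V with the least horizon $T'\ge T_0$ for which $H_B\ge\lambda+\frac12$, and then keep playing the final arm. By (4) and (5), $H_B\sim\gamma T'\log T'$, so $T'\sim\tau$. On $\mathcal E$, the values of $F$ after stage $0$ are at most $H_B$, and the final arm has no regret. The regret after stage $0$ is thus at most

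$$T'H_B-v_{T'}+o(T'^2)\sim\frac{\lambda^2}{e\log\lambda}.$$

By (7), stage $0$ and $\mathcal E^c$ add $o(T'^2)$ in expectation. ∎

## 7. Discussion on Future Directions

### 7.1 Unknown Horizon

Schedule V plays about $\gamma(T-t)$ below the reachable height in round $t$, so it depends on $T$. We have not determined the best rate for a strategy that does not know the horizon.

### 7.2 Other Functions

The function $f_*$ is built for a given noise law, and Algorithm 1 knows $f_*$ and is not computationally efficient. It remains open which functions allow growth faster than $T^2$, and how much of the gain survives when the shape of the function is only partly known.

## 8. Conclusion

The total reward of a BMO bandit grows at most like $\frac e4T^2\log T$, and this rate is attained. The dimension plays no role, and the noise enters at the next order through its entropy.

## A. Main Proofs

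### A.1 Proofs of Lemmas 1 and 2

Given $\theta$ and the seed, the observations have density $\prod_sp(y_s-f(a_s-\theta))$. With hints, this is multiplied by the indicator that all hints are correct. Where the density is positive, multiplying it by $e^{-\Lambda_t}$ gives $\prod_sq_s$. Integrating against $\Phi$ proves Lemma 1.

Under $\mathbb Q$, the point $A_t-\theta$ is uniform. Lemma 1 and Theorem 1 give

$$\mathbb E\exp\big(|X_t|/\gamma'-\Lambda_{t-1}\big)\le\int e^{|f|/\gamma'}d\mu\le1+2eT.$$

By $z_+\le\log(1+e^z)$ and Jensen's inequality, $\mathbb E(|X_t|-\gamma'\Lambda_{t-1})_+=O(\log T)$. The difference $\Lambda_{t-1}-K_{t-1}=\sum_{s<t}(\log p(\xi_s)+h)$ is a centered i.i.d. sum, so its $L^1$ norm is $O(\sqrt T)$. Since $|Y_t|\le|X_t|+|\xi_t|$, Lemma 2 follows. ∎

### A.2 Proof of Lemma 3

An interval inside one piece is covered by the definition of a tile. Any other interval $I$ meets each piece in an end interval or a null set. Hence $\langle|g|\rangle_I\le\frac12$, and the mean oscillation on $I$ is at most $2\langle|g|\rangle_I\le1$. ∎

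### A.3 Proof of Lemma 4

*End intervals.* We have $\mu(N\ge k)=\rho^k$. Suppose that an end interval $J$ of $[0,1)$ meets $j\ge1$ depth-one cells with good digit. It then contains a whole cell with bad digit and at least $j-1$ of the good cells, so $\mu(J)\ge j/M$. For $k\ge1$, we also have $\mu(J\cap\{N\ge k\})\le j\rho^{k-1}/M$. Thus $\langle\mathbf 1_{N\ge k}\rangle_J\le\rho^{k-1}$, which holds trivially when $j=0$. Summing over $k$,

$$\langle N\rangle_J\le\frac M2,\qquad\langle|G_c|\rangle_J\le\alpha\rho^M\frac M2\le\frac1{2e}.\tag{8}$$

*Oscillation of $N$.* This step follows the comparison of mean oscillation with lower oscillation in Korenovskii (2007). Let $I$ be an open interval, and take the deepest cell containing it. If that cell has a bad digit, $N$ is constant on $I$. Otherwise, rescale the cell to $[0,1)$ and subtract its depth from $N$. We may thus assume that $I$ meets each cell of positive depth in an end interval or a null set.

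For $s\ge0$, let $\psi(s)=\langle(N-s)_+\rangle_I$ and $k=\lfloor s\rfloor+1$. The set $\{N>s\}$ is a union of cells of depth $k$, and on each of them $N-k$ is a rescaled copy of $N$. With $m=1+M/2$, (8) gives

$$\psi(s)\le m\langle\mathbf 1_{N>s}\rangle_I=-m\psi'(s)\quad\text{a.e.}$$

Hence $\psi(s)\le ue^{-s/m}$, where $u=\psi(0)=\langle N\rangle_I$. The mean oscillation of $N$ on $I$ is

$$2\psi(u)\le2ue^{-u/m}\le2m/e=1/\alpha .$$

*Truncation.* Regard $X=\alpha N$ as a random variable on $I$. Then $|G_c|=\phi(X)$ with $\phi$ nondecreasing and $1$-Lipschitz. Let $E=\{\phi(X)>\mathbb E\phi(X)\}$. Both $\mathbf 1_E$ and $X-\phi(X)$ are nondecreasing in $X$, so their covariance is nonnegative. The mean oscillation of $G_c$ on $I$ is therefore

$$2\operatorname{Cov}(\phi(X),\mathbf 1_E)\le2\operatorname{Cov}(X,\mathbf 1_E)\le2\,\mathbb E(X-\mathbb EX)_+\le1.\qquad∎$$

### A.4 Proof of Lemma 5

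Choose the shifts independently and uniformly. Each works for a given $\beta$ with probability $\rho^\ell\ge M^3e^{-r}$. The expected number of residues for which no shift works is at most $M^\ell e^{-M^3}$. This is less than $1$, since $\ell\le M^2/2$. The bounds on $\alpha\ell$ follow from $\gamma(1-O(1/M))\le\alpha/\log(1/\rho)\le\gamma$. ∎

### A.5 Proof of Lemma 6

The set $\mathcal T=\{z:\prod_jp(z_j)\ge e^{-n(h+\varepsilon)}\}$ has volume at most $e^{n(h+\varepsilon)}$. By Chebyshev's inequality, the noise vector $\xi$ misses it with probability at most $C/(n\varepsilon^2)$. Decode $y$ as the first word $c$ with $y\in c+\mathcal T$, or arbitrarily if there is none.

Choose the words one at a time, and suppose that at most $e^r$ have been chosen. For uniform $c\in\Delta$, the density of $c+\xi$ is at most $1/\operatorname{vol}\Delta$. So $c+\xi$ falls in an earlier translate of $\mathcal T$ with probability at most $e^{r+n(h+\varepsilon)}/\operatorname{vol}\Delta=e^{-n\varepsilon}$. Some fixed $c\in\Delta$ satisfies the same bound, and we take it as the next word. ∎

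### A.6 Proof of Lemma 7

The set $Z$ lies in a simplex of volume $n^n/n!\le e^n$.

For the lower bound, let $U=(\log T)^{1/4}$. Draw independent standard exponential variables $z_j$ conditioned on $[0,U]$. Their mean is $1-\eta$, where $\eta=U/(e^U-1)$ satisfies $\eta\to0$ and $n\eta^2\to\infty$. By Chebyshev's inequality, $n(1-2\eta)\le\sum_jz_j\le n$ with probability at least $\frac12$. This event is contained in $Z$, and on it the joint density is at most $e^{-n(1-2\eta)}(1-e^{-U})^{-n}$. Hence $\operatorname{vol}Z\ge e^{n(1-o(1))}$. ∎

### A.7 Proof of Theorem 3

*Upper bound.* By Lemma 1, almost surely no $A_s-\theta$ equals any $z_j$. List the points $A_s-z_j$ as $y_1,y_2,\dots$, in lexicographic order of $(s,j)$. Give the forecaster the hints

$$J_l=\big\lfloor\log(1/|y_l-\theta|)\big\rfloor\ge0,$$

and put $J_l^*=\max_{l'\le l}J_{l'}$ and $J_0^*=0$. For $l\ge2$, let $y^*$ be an earlier point attaining $J_{l-1}^*$. Define the predictions

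$$\hat J_1=0,\qquad\hat J_l=\min\big\{J_{l-1}^*,\ \lfloor\log(1/|y_l-y^*|)\rfloor\big\}.$$

In the triangle $y_l,y^*,\theta$, each side is at most twice the longer of the other two. This gives $J_l\ge\hat J_l-1$ and $\hat J_l\ge\min(J_l,J_{l-1}^*)-1$. Thus

$$|J_l-\hat J_l|\le1+J_l^*-J_{l-1}^* .$$

Forecast $J_l$ with weights proportional to $e^{-|J-\hat J_l|/4}$ on the integers $J$. The $k$ hints of round $s$ determine $X_s$ up to a bounded error. Forecast $Y_s$ by a unit-scale Laplace density centered at this estimate. The increments of $J^*$ telescope, so

$$\Lambda_t\le\tfrac14J_{kt}^*+Ct+\sum_{s\le t}\big(|\xi_s|+\log p(\xi_s)\big).$$

Lemma 1 with $\Phi=\sum_{l\le kt}|y_l-\theta|^{-1/2}$ gives $\mathbb E\exp(\frac12J_{kt}^*-\Lambda_t)\le Ckt$. Substituting the bound on $\Lambda_t$ and applying Jensen's inequality yields $\mathbb EJ_{kt}^*=O(t)$. Since $|X_t|\le C(1+J_{kt}^*)$, both upper bounds follow.

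*Lower bound.* Let the noise be bounded. A fixed finite grid produces an observation above any prescribed constant. If an arm $A$ produces an observation at least $\lambda$, with $\lambda$ large, then $|A-\theta-z_j|\le Ce^{-\lambda/\omega_j}$ for some $j$.

For each $j$, play a grid in the ball of that radius around $A$, with mesh a small constant multiple of the radius. One of these $O(1)$ arms produces an observation at least $\lambda+1$. After $T/2$ rounds, the agent thus holds an arm of value $\Omega(T)$, which it plays until the end. As $f$ is bounded below, $S_T(f)=\Omega(T)$ and $V_T(f)=\Omega(T^2)$. ∎

## B. Additional Proof: Proof of Theorem 1

We use the rising sun lemma of Korenovskyy, Lerner and Stokolos (2005). It states that if $f$ is integrable on a rectangle, with mean at most $\lambda$, then there are at most countably many disjoint subrectangles, each with mean exactly $\lambda$, such that $f\le\lambda$ almost everywhere outside their union $E_\lambda$.

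For $f\in\mathcal B_d$ and $\lambda\ge0$, the oscillation bound on these rectangles gives $\int(f-\lambda)_+\,d\mu\le\frac12\mu(E_\lambda)$. Therefore

$$\gamma\,\mu(E_{\lambda+\gamma})=\int_{E_{\lambda+\gamma}}(f-\lambda)\,d\mu\le\tfrac12\mu(E_\lambda),$$

that is, $\mu(E_{\lambda+\gamma})\le\mu(E_\lambda)/e$. Iterating gives $\mu(f>\lambda)\le\mu(E_\lambda)\le e^{-\lfloor\lambda/\gamma\rfloor}$. The same argument applies to $-f$. ∎
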